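# A short proof of $L_1$-consistency for the split-sample kernel estimate of the density of independent regression errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random design regression model whose error has a density and is independent of the design variable. A strongly $L_1$-consistent regression estimate is computed from the first $n'$ of $n$ observations, and a kernel density estimate from the residuals of the remaining $n''$, where $n',n''\to\infty$. The kernel is a square integrable density and the bandwidths satisfy the usual conditions. We give a short proof of the theorem of Devroye, Felber, Kohler and Krzyżak that the $L_1$ error tends to zero almost surely, provided that $\sum_n e^{-cn''}<\infty$ for every $c>0$. This proviso is used in the original proof but is missing from the original statement. We show that it is necessary, so our proof covers every case in which that statement is true.

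*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Density estimation, $L_1$ error, residuals, sample splitting, strong consistency.

## 1 Introduction

Let $(X,\epsilon),(X_1,\epsilon_1),(X_2,\epsilon_2),\ldots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$. Suppose that $\epsilon$ is independent of $X$ and has mean zero and density $f$. For an unknown measurable function $m:\mathbb R^d\to\mathbb R$ we observe

$$\mathcal D_n=\{(X_1,Y_1),\ldots,(X_n,Y_n)\},\qquad Y_i=m(X_i)+\epsilon_i .$$

The task is to estimate $f$ in $L_1$ without any smoothness assumption.

When the errors themselves are observed, Devroye (1983) proved strong $L_1$-consistency of the kernel estimate for every density. Devroye (1991) explains how the bounded differences inequality of McDiarmid (1989) reduces such results to convergence of the expected error. Devroye, Felber, Kohler and Krzyżak (2011), cited below as DFKK, treated the regression model by fitting $m$ on $n'$ observations and smoothing the residuals of the other $n''=n-n'$. Their Theorem 1 is the subject of this note. Györfi and Walk (2012) proved strong consistency of recursive and nonrecursive estimates in the heteroscedastic case, and Bott, Devroye and Kohler (2013) studied data with small measurement errors.

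The proof of DFKK uses Scheffé's lemma to localize twice to compact sets. It controls the regression error by a three-term comparison with a Lipschitz density, and it quotes a separate theorem for the bias of the kernel. The simplest earlier argument known to us is that of Györfi and Walk, which we describe from recollection. It controls the regression error by continuity of translation in $L_1$, but retains the localization and the separate treatment of the kernel bias.

Two observations remove these steps.

* The regression error and the kernel smoothing together amount to *one* small random shift of $f$. A single inequality therefore bounds both.
* At each point, the expected error exceeds the absolute bias by at most the smaller of $2f$ and the standard deviation. This bound is integrable on the whole line, so no localization is needed.

Beyond elementary integration and probability, the consistency proof uses only McDiarmid's inequality, which we apply as in Devroye (1991) and DFKK. The ingredients are classical. In particular, viewing kernel smoothing as the addition of noise and dominating the pointwise error by $f$ are familiar devices of the $L_1$ theory (see Devroye and Lugosi (2001)). The simplification lies in combining them into the single bound (8) below.

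The statement in DFKK needs one correction. About the split it assumes only that $n',n''\to\infty$, whereas the Borel–Cantelli step of its proof uses

$$\sum_n e^{-cn''}<\infty\qquad\text{for every }c>0. \tag{1}$$

Condition (1) holds whenever $n''/\log n\to\infty$, for instance when the sample is halved. We show that, under the other assumptions, strong consistency *always fails* without (1). Thus the theorem is false as printed, and we prove it for exactly those splits for which it holds. Section 2 defines the estimates, Section 3 states the results, and Section 4 proves them.

## 2 Definition of the estimates

For each $n\ge2$ fix positive integers $n'$ and $n''$ with $n'+n''=n$. Let $m_k(x)=m_k(x,\mathcal D_k)$ be a regression estimate, jointly measurable in $x$ and the data. The residuals are

$$\hat\epsilon_j=Y_{n'+j}-m_{n'}(X_{n'+j})\qquad(j=1,\ldots,n'').$$

Given a probability density $K$ on $\mathbb R$ and bandwidths $h_k>0$, the density estimate and its error are

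$$f_n(x)=\frac1{n''h_{n''}}\sum_{j=1}^{n''}K\left(\frac{x-\hat\epsilon_j}{h_{n''}}\right),\qquad J_n=\int_{\mathbb R}|f_n(x)-f(x)|\,dx .$$

## 3 Main results

**Theorem 1.** *In the model of Section 1, let $f$ be any density and let $f_n$ be as in Section 2, with $n'\to\infty$ and $n''\to\infty$. Suppose that the density $K$ satisfies*

$$\int_{\mathbb R}K^2(u)\,du<\infty, \tag{2}$$

*that*

$$h_k\to0\quad\text{and}\quad kh_k\to\infty\qquad(k\to\infty), \tag{3}$$

*and that*

$$\int_{\mathbb R^d}|m_k(x)-m(x)|\,\mathbf P_X(dx)\to0\quad a.s.\qquad(k\to\infty). \tag{4}$$

*Then $\mathbf E J_n\to0$. If in addition (1) holds, then $J_n\to0$ almost surely.*

**Remark 1.** Unlike DFKK, we do not require $K$ to have compact support. Two further relaxations of Theorem 1 take only a few lines (Section 4.3). Condition (2) can be dropped. Also, independence of $X$ and $\epsilon$ can be replaced by the existence of a conditional density of $\epsilon$ given $X$, which is the setting of Györfi and Walk (2012).

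The second result is not used in the proof of the first. It shows that nothing is lost by assuming (1).

**Theorem 2.** *Suppose that all assumptions of Theorem 1 hold except (1), and that (1) fails. Then there is a constant $\gamma>0$ such that*

$$\limsup_{n\to\infty}J_n\ge\gamma\quad a.s.$$

**Remark 2.** The need for a correction can be seen in a direct example. Take $m=m_k=0$, let $f=K=\frac12I_{[-1,1]}$, let $h_k=k^{-1/2}$, and put $n''=\lceil\frac12\log_2n\rceil$. All the printed assumptions of DFKK hold. For $n=\ell^2$, $\ell=2,3,\ldots$, the second parts of the samples are disjoint, and each has only negative errors with probability $2^{-\lceil\log_2\ell\rceil}\ge1/(2\ell)$. By the second Borel–Cantelli lemma, this almost surely happens infinitely often. Whenever it does, $f_n$ vanishes on $(h_{n''},1]$, so $J_n\ge(1-h_{n''})/2$. The phenomenon is the one behind the law of Erdős and Rényi (1970) for averages over windows of logarithmic length.

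## 4 Proofs

Write $N=n''$, $h=h_N$ and $K_h(x)=K(x/h)/h$. Let $\mathbf P_n$ and $\mathbf E_n$ denote probability and expectation given $\mathcal D_{n'}$, and put

$$\Delta_n=m(X)-m_{n'}(X).$$

Given $\mathcal D_{n'}$, the residuals are independent copies of $\epsilon+\Delta_n$. By (4) and Markov's inequality, almost surely,

$$\mathbf P_n\{|\Delta_n|>\delta\}\to0\qquad\text{for every }\delta>0. \tag{5}$$

### 4.1 Proof of Theorem 1

Set

$$\omega(s)=\int|f(x-s)-f(x)|\,dx\le2 .$$

Then $\omega(s)\to0$ as $s\to0$. Indeed, this is clear for an integrable step function $\varphi$ in place of $f$, such functions are dense in $L_1$, and replacing $f$ by $\varphi$ changes $\omega$ by at most $2\int|f-\varphi|$.

In the *first step* we bound $\mathbf E_nJ_n$. Let $Z$ have density $K$ and be independent of everything else, and put $S_n=\Delta_n+hZ$. Let $g(x)$ and $\sigma^2(x)$ be the mean and variance of $f_n(x)$ given $\mathcal D_{n'}$. Integrating first over $\epsilon$, which is independent of $\Delta_n$, we get

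$$g(x)=\mathbf E_nK_h(x-\epsilon-\Delta_n)=\mathbf E_n\int K(z)f(x-\Delta_n-hz)\,dz=\mathbf E_nf(x-S_n).$$

By Fubini's theorem,

$$\int|g-f|\le\mathbf E_n\,\omega(S_n). \tag{6}$$

Since $f_n(x)$ is an average of $N$ conditionally i.i.d. terms, we have, with $t=(Nh)^{-1/2}$,

$$\int\sigma^2\le\frac1N\,\mathbf E_n\int K_h^2(x-\hat\epsilon_1)\,dx=t^2\int K^2. \tag{7}$$

At almost every point, $\mathbf E_n|f_n-f|$ is at most $|g-f|+\sigma$. It is also at most $g+f\le|g-f|+2f$. Hence

$$\mathbf E_n|f_n-f|\le|g-f|+\min(2f,\sigma)\le|g-f|+\min(2f,t)+\frac{\sigma^2}{t},$$

where the last inequality follows by considering $\sigma\le t$ and $\sigma>t$ separately. Integrating and using (6) and (7) gives

$$\mathbf E_nJ_n\le\mathbf E_n\,\omega(S_n)+\int\min(2f,t)+t\int K^2. \tag{8}$$

By (3), $t\to0$. So the last term of (8) tends to zero, and the middle term does so by dominated convergence. For the first term and any $\delta>0$,

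$$\mathbf E_n\,\omega(S_n)\le\sup_{|s|\le2\delta}\omega(s)+2\,\mathbf P_n\{|\Delta_n|>\delta\}+2\,\mathbf P\{h|Z|>\delta\}. \tag{9}$$

Let $n\to\infty$, using (5) and $h\to0$, and then let $\delta\to0$. This proves that $\mathbf E_nJ_n\to0$ almost surely. Since $J_n\le2$, it follows that $\mathbf EJ_n\to0$.

In the *second step* we use the inequality of McDiarmid (1989): if $G$ is a measurable function of $N$ independent random variables, and changing any one argument changes $G$ by at most $\beta$, then

$$\mathbf P\{G-\mathbf EG\ge\eta\}\le\exp\left(-\frac{2\eta^2}{N\beta^2}\right)\qquad(\eta>0).$$

Changing one residual changes $f_n$ by at most $2/N$ in $L_1$, and hence changes $J_n$ by at most $2/N$. Applying the inequality given $\mathcal D_{n'}$ and taking expectations, we obtain

$$\mathbf P\{J_n\ge\mathbf E_nJ_n+\eta\}\le e^{-n''\eta^2/2}.$$

Under (1) these bounds are summable for every $\eta>0$. The Borel–Cantelli lemma and the first step now give $J_n\to0$ almost surely. $\square$

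### 4.2 Proof of Theorem 2

Since (1) fails, there is $p\in(0,1)$ with $\sum_np^{2n''}=\infty$. Call $W_n=\{n'+1,\ldots,n\}$ a window. Its length is $n''$.

In the *first step* we select disjoint windows by the greedy procedure of Vitali's covering lemma. Because $n''\to\infty$, the windows can be listed in order of nondecreasing length. Go through the list and keep each window that is disjoint from all those kept before. Let $T$ be the set of $n$ for which $W_n$ is kept.

Every window meets a kept window of no greater length. Different windows have different right endpoints, so a window of length $j$ meets at most $j+k-1\le2k$ windows of length $k\ge j$. Therefore

$$\infty=\sum_np^{2n''}\le\sum_{n\in T}\sum_{k\ge n''}2kp^{2k}\le\Big(\sum_{k\ge1}2kp^k\Big)\sum_{n\in T}p^{n''},$$

and so $\sum_{n\in T}p^{n''}=\infty$.

In the *second step* we show that infinitely many windows contain no large residual. The distribution function $F$ of $\epsilon$ is continuous, so we can choose $a<b$ and $\delta>0$ with $F(a-\delta)>p$ and $\gamma:=1-F(b)>0$. Let

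$$A_n=\{\hat\epsilon_j\le a\text{ for }j=1,\ldots,n''\}.$$

We have $\mathbf P_n\{\epsilon+\Delta_n\le a\}\ge F(a-\delta)-\mathbf P_n\{|\Delta_n|>\delta\}$. By (5), almost surely this exceeds $p$ for all large $n$, and then $\mathbf P_n(A_n)\ge p^{n''}$. Consequently

$$\sum_{n\in T}\mathbf P_n(A_n)=\infty\quad a.s. \tag{10}$$

We use Lévy's extension of the Borel–Cantelli lemma (Williams (1991), Section 12.15): if $(\mathcal F_i)$ is a filtration, $B_i\in\mathcal F_i$, and $\sum_i\mathbf P(B_i\mid\mathcal F_{i-1})=\infty$ almost surely, then almost surely infinitely many $B_i$ occur.

Write $T=\{n_1<n_2<\cdots\}$. The kept windows are disjoint, so $n_i'<n_i\le n_{i+1}'$. Thus the $\sigma$-fields $\mathcal F_i$ generated by $\mathcal D_{n_{i+1}'}$ increase, the event $B_i=A_{n_i}$ belongs to $\mathcal F_i$, and $\mathbf P(B_i\mid\mathcal F_{i-1})=\mathbf P_{n_i}(A_{n_i})$. By (10), almost surely $A_n$ occurs infinitely often. On $A_n$,

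$$J_n\ge\int_b^\infty(f-f_n)\ge\gamma-\int_{(b-a)/h}^\infty K(u)\,du,$$

and the last integral tends to zero because $h\to0$. $\square$

### 4.3 Proof of Remark 1

Let $K$ be any density and let $\eta>0$. Choose a bounded density $\tilde K$ with $\int|K-\tilde K|\le\eta$. For every sample, the estimates built from $K$ and $\tilde K$ differ by at most $\eta$ in $L_1$. Since $\tilde K$ satisfies (2) and $\eta$ is arbitrary, both conclusions of Theorem 1 carry over to $K$.

Now suppose only that $\epsilon$ has a conditional density $f(\cdot\mid v)$ given $X=v$. Let $\omega_v$ be defined like $\omega$, with $f(\cdot\mid v)$ in place of $f$. Independence of $X$ and $\epsilon$ entered Section 4.1 only through (6). We now have $g(x)=\mathbf E_nf(x-S_n\mid X)$ and $f(x)=\mathbf Ef(x\mid X)$, so (6) and (8) hold with $\omega_X$ in place of $\omega$. The first term on the right of (9) becomes

$$\mathbf E\sup_{|s|\le2\delta}\omega_X(s).$$

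The supremum is measurable because each $\omega_v$ is continuous. Its expectation tends to zero as $\delta\to0$ by dominated convergence. The rest of the proof is unchanged. $\square$
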